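# A Short Proof of the $d/2$ Speed-up of Locally-Weighted Gibbs Sampling on a Filament

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maire and Vandekerkhove showed that, on a path of $d$ edges of a discrete hypercube, a Gibbs sampler with state-dependent selection probabilities outperforms the random-scan sampler by a factor $d/2$. The comparison covers the coupling time, the absolute spectral gap and the asymptotic variance. We give a short self-contained proof of all three statements. After rescaling, the two generators differ by a graph Laplacian that annihilates both the slowest eigenfunction and the relevant mean hitting time, so neither has to be computed. The spectral gap identity, originally proved for even $d$, is obtained for every $d\ge2$.

## 1. Introduction

When a distribution is supported by a thin subset of a product space, most coordinate updates of a random-scan Gibbs sampler leave the state unchanged. Maire and Vandekerkhove [4] proposed to let the choice of coordinate depend on the current state, and to restore reversibility by an accept-reject step. Their main theoretical result, Propositions 2–4 of [4], evaluates the gain in a canonical noise-free example: it is $d/2$.

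This note derives that result from one pair of formulas. The random-scan kernel $P$ and the locally-weighted kernel $P^*$ satisfy
$$
I-P=\frac{L}{dm},\qquad I-P^*=\frac{L+M}{2m},
$$
where $m$ is the number of states on an edge and $L,M$ are graph Laplacians. The factor $d/2$ is the ratio of the denominators. The term $M$ plays no role in the gap or in the coupling time, because the relevant equations $Lf=\lambda f$ and $Lh=dm$ force $Mf=0$ and $Mh=0$.

**Notation.** For real functions on a finite set we write $\langle f,g\rangle=\sum_x f(x)g(x)$, and $V$ is the space of functions with zero sum. The indicator of a set $A$ is $\mathbb 1_A$. For symmetric matrices, $B\preceq B'$ means that $B'-B$ is positive semidefinite. The vector $(1,\dots,1)\in\mathbb R^d$ is written $\mathbf 1_d$.

## 2. Related work

The only earlier proofs known to us of the coupling time and spectral gap identities are those of [4]. They exploit the interchangeability of the states inside an edge by folding both chains onto $2d+1$ states. The coupling times are then read from two fundamental matrices, found by symbolic computation for even $d$. The gaps are compared by unfolding the folded chains, relating the spectra of the resulting kernels and factoring two characteristic polynomials, with the support of five lemmas. We use the same interchangeability, but none of these steps.

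The variance bound is obtained in [4] from the ordering of Peskun [6] and Tierney [8], in the quantitative form of [10, Theorem 2]; see also [1]. Our proof of that bound is the standard one and is included for completeness. The same ordering gives one inequality between the right spectral gaps. It gives neither the reverse inequality nor any control of negative eigenvalues.

Our argument for the gap combines familiar ideas from spectral graph theory. Fiedler [3] showed that the second Laplacian eigenvalue does not decrease when edges are added, and that it is at most the minimum degree for a non-complete graph. Merris's edge principle [5] says that an eigenpair survives the addition of an edge between two vertices where the eigenvector agrees. Traciná Filho and Justel [9, Lemma 3] observed that, in a block graph with a cut vertex, a second eigenvector agrees on vertices with the same closed neighbourhood. Positivity of random-scan Gibbs kernels is also well known [2, 7].

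What we add is the decomposition that makes these ideas apply to $P^*$. The facts we need from these works are proved below.

## 3. Locally-weighted aggregation

Let $P_1,\dots,P_d$ be $\pi$-reversible kernels on a finite set. The uniform random-scan kernel, called $P_\omega$ in [4], is
$$
P=\frac1d\sum_{k=1}^dP_k .
$$
Now attach to each state $x$ a probability vector $\varpi(x)$ on $\{1,\dots,d\}$. From $x$, Algorithm 1 of [4] draws $k\sim\varpi(x)$, proposes $y\sim P_k(x,\cdot)$ and accepts with probability $1\wedge\{\varpi_k(y)/\varpi_k(x)\}$. Its kernel, called $P^*_\varpi$ there, is therefore determined by
$$
P^*(x,y)=\sum_{k=1}^d\{\varpi_k(x)\wedge\varpi_k(y)\}\,P_k(x,y),\qquad x\ne y. \tag{1}
$$

## 4. Analysis of the canonical example

**Example 1** ([4, Example 3] with $\sigma=0$). Let $d\ge2$ and $m\ge3$. In $\mathsf X=\{1,\dots,m\}^d$ consider the *edges*
$$
\mathcal E_k=\{x:\ x_j=m\text{ for }j<k,\ \ x_j=1\text{ for }j>k\},\qquad 1\le k\le d .
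$$
The target $\pi$ is uniform on $\mathsf Z=\bigcup_k\mathcal E_k$. The kernel $P_k$ redraws coordinate $k$ from its conditional law under $\pi$, and $\varpi(x)$ is uniform on $\{k:x\in\mathcal E_k\}$. As in [4], both chains are considered on $\mathsf Z$.

Let $v_k$ be the state whose first $k$ coordinates are $m$ and whose other coordinates are $1$. The edge $\mathcal E_k$ has $m$ states and runs from $v_{k-1}$ to $v_k$, with $v_0=\mathbf 1_d$. The *junctions* $v_1,\dots,v_{d-1}$ lie on two edges each, and every other state lies on one. Define the *cells*
$$
\mathcal C_k=\mathcal E_k\setminus\{v_1,\dots,v_{d-1}\}.
$$
In particular $v_0\in\mathcal C_1$ and $v_d\in\mathcal C_d$.

For $A\subset\mathsf Z$, let $L_A$ be the Laplacian of the complete graph on $A$, and define $L$ and $M$ by
$$
L_Af(x)=\mathbb 1_A(x)\sum_{y\in A}\{f(x)-f(y)\},\qquad L=\sum_{k=1}^dL_{\mathcal E_k},\qquad M=\sum_{k=1}^dL_{\mathcal C_k}.
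$$
These matrices are symmetric and have zero row sums, so they preserve $V$. Two facts are immediate from the definition:
$$
Lf(x)=mf(x)-\sum_{y\in\mathcal E_k}f(y)\quad\text{for }x\in\mathcal C_k, \tag{2}
$$
$$
Mf=0\quad\text{whenever $f$ is constant on each cell.} \tag{3}
$$

**Proposition 1.** *In Example 1,*
$$
I-P=\frac{L}{dm},\qquad I-P^*=\frac{L+M}{2m},\qquad 0\preceq L\preceq L+M\preceq 2mI. \tag{4}
$$

*Proof.* Suppose that $x,y\in\mathsf Z$ differ only in coordinate $k$, say $x_k<y_k$. Since $x_k<m$, the later coordinates equal $1$. Since $y_k>1$, the earlier ones equal $m$. Hence $x,y\in\mathcal E_k$. So for $x\neq y$, the entry $P_k(x,y)$ is $1/m$ if $x,y\in\mathcal E_k$ and is $0$ otherwise.

For $x,y\in\mathcal E_k$, the weight $\varpi_k(x)\wedge\varpi_k(y)$ is $1$ if both states lie in $\mathcal C_k$, and $1/2$ otherwise. With (1), this proves the two identities off the diagonal. The diagonals agree because all rows sum to zero.

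If $|A|\le m$, the Cauchy–Schwarz inequality gives
$$
0\le\langle f,L_Af\rangle=|A|\sum_Af^2-\Big(\sum_Af\Big)^2\le m\sum_Af^2 .
$$
Every state lies in exactly two of the sets $\mathcal E_1,\dots,\mathcal E_d,\mathcal C_1,\dots,\mathcal C_d$: either two edges, or one edge and its cell. Summing over these sets gives the inequalities in (4). ∎

In particular, $P$ and $P^*$ are symmetric and irreducible on $\mathsf Z$.

**Measures of efficiency.** For $K\in\{P,P^*\}$, the absolute spectral gap and the asymptotic variance are
$$
\operatorname{Gap}(K)=1-\max\{|\theta|:\theta\in\operatorname{Sp}(K)\setminus\{1\}\},\qquad
\operatorname{var}(K,f)=\lim_{t\to\infty}\frac1t\operatorname{var}\sum_{i=1}^tf(X_i),
$$
where $\{X_t\}$ is the stationary chain with kernel $K$.

The coupling time of two copies $\{X_t\},\{X'_t\}$ of a chain is $\inf\{t\ge0:X_t=X'_t\}$. We write it $\tau$ for $P$ and $\tau^*$ for $P^*$. It depends on the coupling. The one used in the proof in [4] is the following *reflection coupling* of two copies started at the two ends of $\mathsf Z$.

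Let $H$ be the middle of the filament: $H=\{v_{d/2}\}$ for even $d$ and $H=\mathcal C_{(d+1)/2}$ for odd $d$. (This is the folded state $d+1$ of [4].) List the states along the path as $z_0=v_0,\dots,z_N=v_d$. Let $\rho$ fix each state of $H$ and send every other $z_j$ to $z_{N-j}$. This involution maps $\mathcal E_k$ onto $\mathcal E_{d+1-k}$, so it preserves both kernels. Start at $X_0=\mathbf 1_d$, put $X'_t=\rho(X_t)$ until $X_t$ reaches $H$, and put $X'_t=X_t$ afterwards. Since $H$ is exactly the fixed set of $\rho$, the coupling time is the hitting time of $H$.

**The main result.** The next three propositions carry the same numbers as in [4]. They hold in Example 1 for all $d\ge2$ and $m\ge3$.

**Proposition 2.** *Under the reflection coupling,*
$$
\mathbb E_{\mathbf 1_d}(\tau)=\frac d2\,\mathbb E_{\mathbf 1_d}(\tau^*).
$$

**Proposition 3.** *The absolute spectral gaps satisfy*
$$
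\operatorname{Gap}(P^*)=\frac d2\operatorname{Gap}(P).
$$

**Proposition 4.** *For every $f:\mathsf X\to\mathbb R$,*
$$
\operatorname{var}(P^*,f)\le\frac2d\operatorname{var}(P,f)+\Big(\frac2d-1\Big)\operatorname{var}_\pi f .
$$

The proofs are in Sections 6.1–6.3.

*Remark 1.* The definition of coupling time that precedes Proposition 2 in [4] starts the second copy from $\pi$ and leaves the coupling unspecified, whereas the proof there starts it from $v_d$. To cover both readings, Section 6.4 gives a coupling for which the identity holds from any initial distributions, including $\delta_{\mathbf 1_d}$ and $\pi$. Nothing else depends on that section.

## 5. Conclusion

On the filament, local weighting multiplies every off-diagonal transition probability by $d/2$ and adds further moves within cells. The additional moves can only lower asymptotic variances. They change neither the slowest mode nor the mean time to reach the middle, because both are constant on cells. This is why the factor $d/2$ is exact in Propositions 2 and 3, and why the parity of $d$ is irrelevant. Like the original result, the argument concerns the noise-free case only.

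## 6. Supplementary Material

We use the elementary first-step characterization of mean hitting times. If a finite chain with kernel $K$ can reach a set $A$ from every state, then the mean hitting time of $A$ is the unique function $h$ with $h=0$ on $A$ and $(I-K)h=1$ off $A$.

### 6.1. Proof of Proposition 2

Let $h(x)$ be the mean hitting time of $H$ from $x$ under $P$. By (4), $h=0$ on $H$ and $Lh=dm$ off $H$.

A cell $\mathcal C_k$ is either equal to $H$ or disjoint from it. In the first case $h$ vanishes on it. In the second, (2) gives
$$
mh(x)=dm+\sum_{y\in\mathcal E_k}h(y),\qquad x\in\mathcal C_k .
$$
So $h$ is constant on each cell, and $Mh=0$ by (3). Therefore, off $H$,
$$
(I-P^*)\frac{2h}{d}=\frac{(L+M)h}{dm}=1 .
$$
Hence $2h/d$ is the mean hitting time of $H$ under $P^*$. Evaluating at $\mathbf 1_d$ proves the claim. ∎

*Remark 2.* The explicit values computed in [4] for even $d$ also follow. Let $1\le k\le d/2$ and $s_k=\sum_{\mathcal E_k}h$. Sum $Lh=dm$ over the states strictly before $v_k$, and separately over the states up to and including $v_{k-1}$. Terms internal to each set cancel, leaving
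$$
s_k-mh(v_k)=dm\,k(m-1),\qquad mh(v_{k-1})-s_k=dm\{(k-1)(m-1)+1\}.
$$
Thus $h(v_{k-1})-h(v_k)=d\{(2k-1)(m-1)+1\}$. Summing over $k$ gives $\mathbb E_{\mathbf 1_d}(\tau)=(m-1)d^3/4+d^2/2$, and so $\mathbb E_{\mathbf 1_d}(\tau^*)=(m-1)d^2/2+d$.

### 6.2. Proof of Proposition 3

Let $\lambda$ and $\lambda^*$ be the smallest eigenvalues of $L$ and $L+M$ on $V$. By (4) and $d\ge2$, neither $P$ nor $P^*$ has a negative eigenvalue. By irreducibility, the eigenvalue $1$ is simple for both. Hence (4) gives
$$
\operatorname{Gap}(P)=\frac{\lambda}{dm},\qquad \operatorname{Gap}(P^*)=\frac{\lambda^*}{2m},\qquad \lambda\le\lambda^* .
$$
It remains to show that $\lambda^*\le\lambda$.

The states $v_0$ and $v_d$ have $m-1$ neighbours each and share no edge. So $g=\mathbb 1_{\{v_0\}}-\mathbb 1_{\{v_d\}}\in V$ gives
$$
\lambda\le\frac{\langle g,Lg\rangle}{\langle g,g\rangle}=m-1 .
$$
Take a nonzero $f\in V$ with $Lf=\lambda f$. By (2),
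$$
(m-\lambda)f(x)=\sum_{y\in\mathcal E_k}f(y),\qquad x\in\mathcal C_k .
$$
Since $\lambda\ne m$, the function $f$ is constant on each cell. By (3), $(L+M)f=\lambda f$, so $\lambda^*\le\lambda$. ∎

### 6.3. Proof of Proposition 4

Restrict $f$ to $\mathsf Z$ and subtract its mean, so that $f\in V$. For $K\in\{P,P^*\}$, the spectrum of $K$ on $V$ lies in $[0,1)$. Summing the autocovariances gives
$$
\operatorname{var}(K,f)+\operatorname{var}_\pi f=\frac2{|\mathsf Z|}\sum_{t\ge0}\langle f,K^tf\rangle=\frac2{|\mathsf Z|}\langle f,(I-K)^{-1}f\rangle ,
$$
with inverses taken on $V$. For $B$ positive definite on $V$,
$$
\langle f,B^{-1}f\rangle=\max_{g\in V}\{2\langle f,g\rangle-\langle g,Bg\rangle\},
$$
which is nonincreasing in $B$. By (4), $\frac d2(I-P)\preceq I-P^*$. Consequently
$$
\operatorname{var}(P^*,f)+\operatorname{var}_\pi f\le\frac2d\{\operatorname{var}(P,f)+\operatorname{var}_\pi f\},
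$$
which is the claim. ∎

### 6.4. Proof of the claim in Remark 1

**The coupling.** Toss a fair coin to declare either the odd or the even indices *active*. Active edges are pairwise disjoint. Independently, draw $U_k$ uniformly from $\mathcal E_k$ for each $k$. Define two random maps of $\mathsf Z$:

- $F$ sends all of $\mathcal E_k$ to $U_k$ for each active $k$, and fixes the other states.
- $S$ permutes $\mathcal C_k$ uniformly at random for each inactive $k$ with $U_k\in\mathcal C_k$, and fixes the other states.

For $x\ne y$, the probability that $F(x)=y$ is $1/(2m)$ if $x$ and $y$ share an edge, and $0$ otherwise. So a step of $P$ is obtained by applying $F$ with probability $2/d$ and the identity otherwise.

The map $S$ fixes all junctions and all states of active edges. Composing with it therefore changes an off-diagonal transition probability only when $x$ and $y$ share a cell $\mathcal C_k$, and then adds $\frac12\cdot\frac{|\mathcal C_k|}{m}\cdot\frac1{|\mathcal C_k|}=\frac1{2m}$. By (4), a step of $P^*$ is obtained by applying $S\circ F$.

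For each kernel, couple two copies by applying the same map to both, drawn afresh at each step.

**The identity.** With positive probability, $d$ successive steps send every state to $v_d$. It suffices that at step $j$ the map $F$ is applied, $j$ is active, $U_k=v_k$ for all $k$, and $S$ is the identity. The first-step characterization thus applies to the hitting time of the diagonal of $\mathsf Z^2$.

Let $g(x,y)$ be the mean meeting time when $F$ alone is applied at every step. It vanishes on the diagonal, and
$$
g(x,y)-\mathbb E\,g(F(x),F(y))=1,\qquad x\ne y. \tag{5}
$$
Every possible value $s$ of $S$ maps each edge onto itself. So $s^{-1}\circ F\circ s$ has the law of $F$, and $g(s(x),s(y))=g(x,y)$. Hence (5) also holds with $S\circ F$ in place of $F$, which gives $\mathbb E_{x,y}(\tau^*)=g(x,y)$.

Applying $F$ only with probability $2/d$ multiplies the left side of (5) by $2/d$, so $\mathbb E_{x,y}(\tau)=\frac d2\,g(x,y)$. Averaging over any law of $(x,y)$ gives $\mathbb E(\tau)=\frac d2\,\mathbb E(\tau^*)$. ∎

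## References

[1] C. Andrieu, A. Lee and M. Vihola (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* **24**, 842–872.

[2] M. Dyer, C. Greenhill and M. Ullrich (2014). Structure and eigenvalues of heat-bath Markov chains. arXiv:1301.4055.

[3] M. Fiedler (1973). Algebraic connectivity of graphs. *Czechoslovak Math. J.* **23**, 298–305.

[4] F. Maire and P. Vandekerkhove. Markov kernels local aggregation for noise vanishing distribution sampling. arXiv:1806.09000. First posted in 2018 as *On Markov chain Monte Carlo for sparse and filamentary distributions*; our numbering follows the retitled version.

[5] R. Merris (1998). Laplacian graph eigenvectors. *Linear Algebra Appl.* **278**, 221–236.

[6] P. H. Peskun (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607–612.

[7] D. Rudolf and M. Ullrich (2012). Positivity of hit-and-run and related algorithms. arXiv:1212.4512.

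[8] L. Tierney (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1–9.

[9] D. F. Traciná Filho and C. M. Justel (2020). Fiedler vector analysis for particular cases of connected graphs. arXiv:2011.12369.

[10] G. Zanella (2020). Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* **115**, 852–865.
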